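# A Symmetry Proof of the Kurtosis Formula for Pairwise Causal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvärinen and Smith (2013) proved that in a linear model for two standardized variables, the nonlinear correlation $\rho E\{x^3y-xy^3\}$ equals the kurtosis of the cause times $\pm(\rho^2-\rho^4)$, with the sign given by the causal direction. We prove this theorem without using joint cumulants and without expanding any power of a sum. Once a single term is subtracted, the expectation depends only on variances. It can therefore be evaluated on Gaussian variables, where symmetry gives the answer. The disturbance may have any distribution for which the statement makes sense. The same approach covers skewed variables and any number of independent sources.

**Keywords:** causal direction, structural equation model, non-Gaussianity, kurtosis, exchangeability

## 1. Introduction

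Two standardized, jointly Gaussian variables can be exchanged without altering their distribution, so the data cannot reveal which one is the cause. Non-Gaussianity breaks this symmetry. This is the basis of the linear non-Gaussian acyclic model, or LiNGAM (Shimizu et al., 2006), and of the moment-based criteria of Dodge and Rousson (2001) and Dodge and Yadegari (2010).

Following a preliminary report by Hyvärinen (2010), Hyvärinen and Smith (2013) proposed to find the direction from the sign of a nonlinear correlation. Their main theoretical result, Theorem 1 of that paper, evaluates the fourth-order version of this correlation exactly. The proof converts the correlation into joint cumulants, expands them by multilinearity, and removes the mixed terms by independence.

Here, we derive the theorem from the very symmetry which makes the Gaussian case unidentifiable. The ingredients are classical. Replacing independent variables by Gaussian ones with matching variances goes back to Lindeberg (1922), and it is well known that a fourth-order cumulant is a moment minus its Gaussian counterpart (Mendel, 1991). The closest argument we know in causal discovery is by Wang and Drton (2020), who evaluate a different statistic at Gaussian moments with an offset in the highest one, to show that it is generically non-zero. That antisymmetric statistics have zero mean under exchangeability is also standard; see Zabolotnii (2026) for a recent use. Our contribution is only the combination of these ideas into a proof of the exact formula, which we have not seen elsewhere.

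Section 2 gives the proof and compares it with the alternatives. Section 3 applies it to more than two sources, and Section 4 summarizes.

## 2. Proving the Formula for Two Variables

We fix the model in Section 2.1 and prove the theorem in Section 2.2. The remaining subsections interpret the proof, relate it to other derivations, and treat the skewed case.

### 2.1 Problem Definition

Let $x$ and $y$ have zero mean, unit variance and correlation coefficient $\rho$. We write $x\to y$ if

$$y=\rho x+d$$

with $d$ independent of $x$, and $y\to x$ if the same holds with the two variables exchanged. Note that $E\{d\}=0$. The measure of causal direction is

$$\tilde R_{c4}=\rho\,E\{x^3y-xy^3\}.$$

As in the original proof, $E$ is the population expectation, to which the sample average used in practice converges.

We assume only that $\tilde R_{c4}$ and the kurtosis of the cause exist, where $\operatorname{kurt}(u)=E\{u^4\}-3$ for a standardized $u$. Under $x\to y$, this means that $E\{x^4\}$ and $E\{|d|^3\}$ are finite.¹ No density, symmetry or non-Gaussianity is required, and constants count as Gaussian variables of zero variance.

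Two textbook facts will be used. A standardized Gaussian variable has fourth moment 3, and the distribution of a zero-mean Gaussian vector is determined by its covariance matrix.

¹ If $E\{x^4\}$ is finite, then $x^4$, $x^3d$ and $x^2d^2$ are integrable by independence. The only other term in $x^3y-xy^3$ is $-xd^3$, which is integrable exactly when $d^3$ is.

### 2.2 Reduction to the Gaussian Case

**Theorem 1 (Hyvärinen and Smith, 2013)** *Under $x\to y$,*

$$\tilde R_{c4}=\operatorname{kurt}(x)(\rho^2-\rho^4), \tag{1}$$

*whereas under $y\to x$,*

$$\tilde R_{c4}=\operatorname{kurt}(y)(\rho^4-\rho^2). \tag{2}$$

**Proof** Let $y=\rho x+d$, and regard

$$Q=x^3y-xy^3-(\rho-\rho^3)x^4$$

as a homogeneous quartic polynomial in $x$ and $d$. It vanishes for $x=0$ and for $d=0$, so it contains only the monomials $x^3d$, $x^2d^2$ and $xd^3$, whose means are $0$, $E\{d^2\}$ and $0$. Hence $E\{Q\}$ is unchanged if $x$ and $d$ are replaced by independent zero-mean Gaussian variables with the same variances.

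In that case $E\{x^4\}=3$, and $E\{x^3y\}=E\{xy^3\}$ because the Gaussian vectors $(x,y)$ and $(y,x)$ have the same covariance matrix. Thus $E\{Q\}=-3(\rho-\rho^3)$, which for the original variables reads

$$E\{x^3y-xy^3\}=(\rho-\rho^3)(E\{x^4\}-3).$$

Multiplying by $\rho$ gives (1), and exchanging $x$ and $y$ gives (2). ■

For $0<|\rho|<1$ and a cause of positive kurtosis, the measure is therefore positive under $x\to y$ and negative under $y\to x$.

### 2.3 Intuitive Interpretation

The proof accounts for each feature of the formula separately. For fixed $\rho$, a quartic polynomial detects the distributions of $x$ and $d$ only through the pure powers $x^4$ and $d^4$. The power $d^4$ is absent because $x^3y-xy^3$ is divisible by $x$, which is why the distribution of the disturbance is irrelevant. So $E\{x^3y-xy^3\}$, plotted against $\operatorname{kurt}(x)$, is a straight line. We read off its slope by putting $d=0$, and it passes through the origin because Gaussian data have no preferred direction.

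### 2.4 Connection to Other Derivations

The original proof rests on three properties of joint cumulants: their expression in terms of moments, their multilinearity, and their vanishing when the arguments split into independent groups. With these, it expands the measure into six terms. One can skip that expansion by reading the cumulants off their generating function, but the conversion between cumulants and moments is still needed. Section 2.2 uses none of this theory.

The most elementary alternative we know is to expand the moments directly:

$$\begin{aligned}
E\{x^3y\}&=\rho E\{x^4\}+E\{x^3d\},\\
E\{xy^3\}&=\rho^3E\{x^4\}+3\rho^2E\{x^3d\}+3\rho E\{x^2d^2\}+E\{xd^3\}.
\end{aligned}$$

One then discards the terms of zero mean, derives $E\{d^2\}=1-\rho^2$, subtracts, and notices that the leftover constant $3\rho(1-\rho^2)$ is three times the coefficient of $E\{x^4\}$. This is also short, and our gain over it lies in the amount of calculation rather than in the number of lines. We find neither the coefficient of any term containing $d$ nor the variance of $d$, and the result appears already factored. In exchange, we use the two Gaussian facts of Section 2.1. They also explain why the constant 3, which arises above as a binomial coefficient, has to be the one in the definition of kurtosis.

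### 2.5 Skewed Variables

The third-order measure is $\tilde R_{c3}=\rho E\{x^2y-xy^2\}$. Here we assume only that the cause has a finite third moment, and write $\operatorname{skew}(u)=E\{u^3\}$. The first half of the argument is then enough.

**Theorem 2 (Hyvärinen and Smith, 2013)** *Under $x\to y$, we have $\tilde R_{c3}=\operatorname{skew}(x)(\rho^2-\rho^3)$. Under $y\to x$, we have $\tilde R_{c3}=\operatorname{skew}(y)(\rho^3-\rho^2)$.*

**Proof** With $y=\rho x+d$, the homogeneous cubic $x^2y-xy^2-(\rho-\rho^2)x^3$ vanishes for $x=0$ and for $d=0$. It is thus a linear combination of $x^2d$ and $xd^2$, and has zero mean. Multiplying by $\rho$ gives the first formula, and exchanging $x$ and $y$ gives the second. ■

## 3. Extending the Proof to More Than Two Sources

In a larger linear network, possibly with latent variables or measurement noise, two observed variables have the form

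$$x=\sum_{i=1}^n a_is_i,\qquad y=\sum_{i=1}^n b_is_i, \tag{3}$$

where the sources $s_i$ are independent and standardized. The following formula is also a consequence of the usual rules for cumulants. We include it to show that our proof becomes no longer when the model grows.

**Proposition 3** *Assume that $x$ and $y$ in (3) have equal variances, and that the sources have finite fourth moments. If $P$ is a homogeneous quartic polynomial with $P(u,v)=-P(v,u)$, then*

$$E\{P(x,y)\}=\sum_i P(a_i,b_i)\operatorname{kurt}(s_i). \tag{4}$$

**Proof** The polynomial $Q=P(x,y)-\sum_iP(a_i,b_i)s_i^4$ in the sources contains no pure fourth power. Each of its monomials either contains some source to the first power and has mean 0, or equals $s_i^2s_j^2$ with $i\ne j$ and has mean 1. So $E\{Q\}$ can be evaluated with Gaussian sources. For these, $(x,y)$ and $(y,x)$ have the same distribution, so $P(x,y)$ has zero mean. Hence $E\{Q\}=-3\sum_iP(a_i,b_i)$, which is (4). ■

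For $P(u,v)=u^3v-uv^3$, a source contributes nothing to (4) if it enters only one of the two variables or if it is Gaussian, although it still affects their standardization. These are the cases of measurement noise, discussed by Hyvärinen and Smith (2013), and of Gaussian confounders, studied by Chen and Chan (2013). Taking $P(u,v)=u^4-v^4$ in the model $x\to y$ with Gaussian $d$ gives $\operatorname{kurt}(y)=\rho^4\operatorname{kurt}(x)$, the relation used by Dodge and Yadegari (2010).

## 4. Conclusion

We proved the kurtosis formula of Hyvärinen and Smith (2013), with no added assumptions, by subtracting one term and evaluating the remainder in the Gaussian case. Their skewness formula and the extension to many sources followed in the same way. Their separate identifiability theorem for cyclic models was not considered. Table 1 lists what each derivation of the kurtosis formula requires.

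| Ingredient | Original proof | Direct expansion | Section 2.2 |
|---|---|---|---|
| Joint cumulants and their properties | yes | no | no |
| Binomial or multilinear expansion | yes | yes | no |
| Value of the disturbance variance | no | yes | no |
| Gaussian symmetry and fourth moment | no | no | yes |

Table 1: Ingredients of three proofs of Theorem 1, apart from the independence of $x$ and $d$.
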